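# Multi-Branch Convolutional Networks Can Have the Largest Possible Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shao and Salakhutdinov proved that regularized deep linear networks have zero duality gap at every width and for all data, and remarked that their model extends easily to convolutional layers. We show that strong duality does not extend, and that it can fail completely. Normalize the loss of the zero network to 1, so that no gap exceeds 1. For two-layer linear networks with $k\times k$ kernels and their regularizer, we construct one image data set on which the gap is arbitrarily close to 1 for every number of branches from 2 to $k-1$, although two branches can fit the data exactly. With $2k$ branches the gap is zero for all data, so the range is optimal within a factor of about two. At every depth, the ratio of the primal to the dual value is unbounded over the same range. No efficiently computable dual avoids the problem unless P = NP: for every fixed number of branches, from four on, it is NP-hard to tell whether the optimum is below $\epsilon$ or above $1-\epsilon$.

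## 1 Introduction

The duality gap is a common measure of how far a training problem is from a convex one. Zhang, Shao and Salakhutdinov [1] used it to explain the success of multi-branch architectures such as Inception and ResNeXt. They proved two results. For a hinge loss in its affine range, a normalized gap of a network with $I$ branches is at most $2/I$. For fully connected linear networks with squared loss and a Schatten-norm regularizer, the gap is zero.

The architectures that motivate these results are convolutional, and [1, Section 3] remarks that the linear model carries over to convolutions. A multi-branch linear convolutional network combines the features of both theorems. One would therefore expect its gap to vanish, or at least to shrink as branches are added. We show that neither holds: *on images, the worst-case duality gap does not decrease at all until the number of branches reaches the side length of the kernel.*

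**Our Contributions.** We keep the loss, the regularizer and the dual construction of the linear model in [1], and change only the layers.

First, we construct data on which the dual value is nearly zero, while every network with fewer than $k$ branches has a large objective value (Theorem 1). At depth two, such networks do essentially no better than the zero network.

Second, we show that at depth two, $2k$ branches give strong duality for all data (Theorem 2). The worst-case gap thus falls from its largest possible value to zero between $k-1$ and $2k$ branches.

Third, we show that it is NP-hard to approximate the optimum within any nontrivial additive error (Theorem 3).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector. The operator, Frobenius and Schatten-$H$ norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathcal S_H}$. The transpose is $M^T$ and the conjugate transpose is $M^*$. The unit circle is $\mathbb T$, and $[p]=\{1,\dots,p\}$.

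## 2 Duality Gap of Multi-Branch Convolutional Networks

**Network Setup.** Inputs and labels are real $N\times N$ images, stored as the columns of $X,Y\in\mathbb R^{N^2\times n}$. A *branch* is a chain of $H\ge2$ circular convolutions with real $k\times k$ kernels, where $k\le N$. The network adds the outputs of $I$ branches. In matrix form its output is $Z(W)=W_H\cdots W_1X$, where $W_1$ stacks $I$ convolutions, the middle layers are block diagonal, and $W_H$ is a row of $I$ convolutions. For $H=2$ this is the usual network with $I$ hidden channels.

The training problem of [1] is

$$
P_I=\inf_W\ \tfrac12\|Y-Z(W)\|_F^2+\gamma\,r(W),\qquad
r(W)=\frac1H\Big[\|W_1X\|_{\mathcal S_H}^H+\sum_{j=2}^H\|W_j\|_{\mathcal S_H}^H\Big].\tag{1}
$$

Its dual separates the loss from the regularizer with a multiplier $\Lambda$:

$$
D_I=\sup_\Lambda\Big\{\inf_W\Big[\tfrac12\|Y-Z(W)\|_F^2+\langle\Lambda,Z(W)\rangle\Big]+\inf_{W'}\Big[\gamma\,r(W')-\langle\Lambda,Z(W')\rangle\Big]\Big\}.\tag{2}
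$$

Both infima range over networks with $I$ branches. For fully connected layers, the second infimum imposes a spectral norm constraint on $\Lambda$, and (2) becomes the dual in [1, Theorem 2].

Let $E=\frac12\|Y\|_F^2$. Taking $\Lambda=0$, $W'=W$ and $W=0$ in turn gives

$$0\le D_I\le P_I\le E .$$

Our main result is that the gap can fill this whole interval.

**Theorem 1.** *Let $H\ge2$, $k\ge3$ and $0<\epsilon<1$. There are an image size $N\le(k/\epsilon)^{O(H)}$, a data set of $4k(k+1)$ samples with $E>0$, and $\gamma>0$ such that, for every $2\le I\le k-1$,*

$$
D_I\le\epsilon E\qquad\text{and}\qquad
P_I\ge\begin{cases}(1-\epsilon)E,&H=2,\\[2pt](1-\epsilon)\big(1-\frac I{k+1}\big)E,&H\ge3.\end{cases}
$$

*Moreover, some network with two branches has $Z(W)=Y$, and $P_I\le\epsilon E$ for every $I\ge k$.*

In particular, the relative gap $(P_I-D_I)/P_I$ has supremum 1 at every depth. The cause is not a lack of expressive power, since two branches fit the data. The proof also applies when the middle layers mix channels.

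The range of $I$ cannot be enlarged by much.

**Theorem 2.** *If $H=2$ and $I\ge2k$, then $P_I=D_I$ for all $X$, $Y$ and $\gamma\ge0$.*

For $H=2$ the two theorems give

$$
\sup_{N,X,Y,\gamma}\frac{P_I-D_I}{E}=\begin{cases}1,&2\le I\le k-1,\\0,&I\ge2k.\end{cases}
$$

If the second layer has $k\times k'$ kernels with $k'\le k$, the same proofs give this formula with $k+k'$ in place of $2k$. For $k'=1$, only the case $I=k$ is left between the two ranges.

**Implications for Architecture Designs.** The number of branches must be compared with the kernel size before it says anything about the worst-case gap. This does not contradict the $2/I$ bound of [1]. That bound concerns an affine loss and a different dual, and it is normalized by the non-convexity of one branch. In our example, individual branches have very large outputs that must cancel.

The example relies on the first layer being penalized through $W_1X$, as in [1]. Batch normalization induces the same penalty; compare [7]. To see this, take $H=2$ and centered data, normalize the hidden channels over the training set without a bias, and apply ordinary weight decay to all parameters. The first-layer filters can then be shrunk at no cost, and the learned scale of a channel is proportional to the norm of its activations. This gives (1) with a rescaled $\gamma$. Our data can be centered by appending the negative of every sample. We make no claim about ordinary weight decay without normalization.

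**Related Works.** Most results on parallel architectures give a width that suffices for an exact convex reformulation. Haeffele and Vidal [6] treat positively homogeneous networks, Pilanci and Ergen [3, 4] treat shallow and convolutional networks, and Wang, Ergen and Pilanci [5] treat deep parallel networks. The last paper also finds a gap for standard linear networks of depth at least three, under a different regularizer and dual. In that example the primal problem has a closed-form solution.

The closest work is by Jagadeesan, Razenshteyn and Gunasekar [2], who study one convolutional layer followed by a dense layer under weight decay. For one-dimensional single-channel signals, they prove by scalar spectral factorization that one hidden channel makes the convex relaxation exact. Theorem 2 is a matrix version of their argument. It also parallels Leep's bound of $d+2$ squares for sums of squares of ternary forms of degree $d$; see [8]. Scheiderer [8] showed, by prescribing real zeros, that $d+1$ squares can be necessary. We borrow the idea of prescribed zeros. His result concerns exact representations and gives no bound on the size of a gap. We know of no earlier example of a gap that stays maximal as branches are added to a linear convolutional network.

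## 3 Hardness of Multi-Branch Convolutional Networks

One may hope that a better dual removes the gap in Theorem 1. This section rules that out.

**Network Setup.** Take $H=2$ and fix $I\ge4$. The kernel size, the image size, and rational $X$, $Y$ and $\gamma$ form the input. Every $(2k-1)\times(2k-1)$ filter is a sum of four shifted $k\times k$ filters. Hence, without the regularizer, training is ordinary least squares.

**Theorem 3.** *For every fixed $I\ge4$ and $0<\epsilon<1/2$, it is NP-hard to distinguish instances with $P_I\le\epsilon E$ from instances with $P_I\ge(1-\epsilon)E$.*

Consider any lower bound on $P_I$ that is computable in polynomial time. Unless P = NP, there are instances on which this bound is at most $\epsilon E$ while $P_I\ge(1-\epsilon)E$. Otherwise the bound would distinguish the two cases. So the convex-programming route to training proposed in [1] has no convolutional analogue at any fixed $I\ge4$.

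**Related Works.** Exact training of linear networks is known to be hard when the connection graph is part of the input [14]. Here the architecture is standard, and the unregularized problem is easy. The passage from coloring to low-rank matrices goes back to Peeters [13]. Our rounding step follows the treatment of bounded matrix completion by Hardt, Meka, Raghavendra and Weitz [10]. The new step is to simulate such matrix problems by a convolutional network.

## 4 Our Techniques and Proof Sketches

A filter acts on a plane wave of frequency $(z,w)\in\mathbb T^2$ as multiplication by a polynomial. The network multiplies it by $f=\sum_{i\le I}v_iu_i$, where $u_i$ is the first filter of branch $i$ and $v_i$ is the product of the others.

**(a) Reduction to Low-Rank Approximation.** We choose data that make the two factors depend on different variables. Strong plane waves at $k-1$ values of $z$ force each $u_i$ to nearly vanish there. This uses up its degree in $z$, so $u_i\approx s(z)a_i(w)$ for a fixed polynomial $s$. We also place all values of $w$ very close to 1. The later layers are penalized through their weights and cannot resolve these values, so $v_i\approx v_i(z,1)$. The first layer is penalized through its outputs and resolves them at no extra cost. On a grid of frequencies, $f/s$ is therefore close to a matrix of rank at most $I$.

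**(b) A Cyclic Pattern.** Further strong waves with label zero confine this matrix to a cycle in a $(k+1)\times(k+1)$ grid. At depth two, the degree bounds leave a one-dimensional space of such matrices, and its nonzero elements have rank $k$. With fewer than $k$ branches the matrix must nearly vanish. The dual, in contrast, is at most the total cost of any collection of branches that fits the data. This proves Theorem 1.

**(c) Spectral Factorization.** For Theorem 2, we view a $k\times k$ filter as $k$ filters in one variable. A two-layer network then enters (1) only through a $2k\times2k$ positive semidefinite matrix polynomial. Factoring it yields an equivalent network with $2k$ branches.

**(d) Graph Patterns.** For Theorem 3, we ask for ones on the diagonal of the grid and zeros on the edges of a graph. Each independent set supplies one branch. Conversely, any network that improves on the zero network by a constant fraction yields an independent set of linear size.

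## 5 Conclusions

Strong duality for regularized linear networks does not survive the passage to two-dimensional convolutions. At depth two, the worst-case gap is maximal for $2\le I<k$ and zero for $I\ge2k$. We have not determined it for $k\le I<2k$, and we have not proved an analogue of Theorem 2 for greater depths.

## A Proof of Theorem 1: The Largest Possible Gap

Identify a $k\times k$ kernel with a real polynomial of degree at most $k-1$ in each of $z$ and $w$. For a pair $\theta=(z,w)$ of $N$-th roots of unity, let $e_\theta$ be the unit vector with entries $z^aw^b/N$. We index kernels so that $u$ maps $e_\theta$ to $u(\theta)e_\theta$.

Layer $j$ then corresponds to a matrix polynomial $\widehat W_j$, and $W_j$ is unitarily equivalent to $\bigoplus_\theta\widehat W_j(\theta)$. Put

$$U=\widehat W_1,\qquad V=(\widehat W_H\cdots\widehat W_2)^T,\qquad f=V^TU,\qquad\|V\|_\infty=\max_{\mathbb T^2}|V| .$$

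Both $U$ and $V$ take values in $\mathbb C^I$.

A *probe* with frequency $\theta$, amplitude $\rho>0$ and target $\tau\in\mathbb C$ is a pair of samples. The inputs are the real and imaginary parts of $\rho e_\theta$, and the labels are those of $\rho\tau e_\theta$. For data made of probes,

$$
\|Y-Z(W)\|_F^2=\sum_{\text{probes}}\rho^2|\tau-f(\theta)|^2,\qquad
\|U\|_X^2:=\|W_1X\|_F^2=\sum_{\text{probes}}\rho^2|U(\theta)|^2 .
$$

By the inequality of arithmetic and geometric means,

$$r(W)\ge\|W_1X\|_{\mathcal S_H}\prod_{j\ge2}\|W_j\|_{\mathcal S_H}.\tag{3}$$

When these norms are nonzero, we can *balance* the network: rescale its layers, without changing $Z(W)$, so that equality holds.

Each of the $k^2$ matrix coefficients of $\widehat W_j$ has operator norm at most the average of $\|\widehat W_j(\theta)\|$ over the $N^2$ frequencies. This average is at most $N^{-2/H}\|W_j\|_{\mathcal S_H}$. Also $\|W_1X\|_F\le\sqrt n\,\|W_1X\|_{\mathcal S_H}$. With $\nu=N^{2(H-1)/H}$, inequality (3) therefore gives

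$$\|U\|_X\|V\|_\infty\le\sqrt n\,k^{2(H-1)}\,r(W)/\nu.\tag{4}$$

**Technique (a): Reduction to Low-Rank Approximation.** Let $s$ be a monic polynomial with distinct roots $\zeta_1,\dots,\zeta_{k-1}\in\mathbb T$. Let $\ell_1,\dots,\ell_{k-1}$ be the Lagrange basis for these roots, and put $L(z)=(\sum_j|\ell_j(z)|^2)^{1/2}$. Let $a(w)$ be the coefficient of $z^{k-1}$ in $U(z,w)$. It is a vector polynomial of degree at most $k-1$.

**Lemma 4.** *Let $\omega=e^{\mathrm i\varphi}$. Suppose that the data contain probes of amplitude $A$ at all $(\zeta_j,\omega)$, and a probe of amplitude at least 1 at $(\xi,\omega)$. Then*

$$|U(\xi,\omega)-s(\xi)a(\omega)|\le L(\xi)\|U\|_X/A,\tag{5}$$

$$|f(\xi,\omega)-s(\xi)V(\xi,1)^Ta(\omega)|\le\big(Hk|\varphi|+L(\xi)/A\big)\|U\|_X\|V\|_\infty.\tag{6}$$

*Proof.* Division by $s$ gives $U(z,\omega)=s(z)a(\omega)+\sum_j\ell_j(z)U(\zeta_j,\omega)$. Since $A^2\sum_j|U(\zeta_j,\omega)|^2\le\|U\|_X^2$, Cauchy–Schwarz gives (5). The difference in (6) equals

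$$\big(V(\xi,\omega)-V(\xi,1)\big)^TU(\xi,\omega)+V(\xi,1)^T\big(U(\xi,\omega)-s(\xi)a(\omega)\big).$$

The degree of $V$ in $w$ is less than $Hk$, so Bernstein's inequality gives $|V(\xi,\omega)-V(\xi,1)|\le Hk|\varphi|\,\|V\|_\infty$. Now use $|U(\xi,\omega)|\le\|U\|_X$ and (5). ∎

**Technique (b): A Cyclic Pattern.** Let $q=k+1\ge4$, and set

$$B=\frac{600q^7}{\epsilon},\qquad K=\frac{2q^{3H}B}{\epsilon},\qquad A=2q^3KB,\qquad\delta=\frac1{4HkKB}.$$

Let $N$ be the least multiple of $2q$ that is at least $13k^3/\delta$, and let $\gamma=\epsilon/(\nu q^HB)$. The indices $m$ and $l$ range over $\{0,\dots,k\}$ and are read modulo $q$.

*Step 1: the values of $z$.* Let $\xi_m=e^{2\pi\mathrm im/q}$, let $\sigma=e^{\pi\mathrm i/q}$, and let

$$s(z)=\frac{z^q+1}{(z-\sigma)(z-\bar\sigma)} .$$

This polynomial is real and monic, and has $k-1$ distinct roots $\zeta_j$. Every $\xi_m$ is at distance at least $2/q$ from every root of $z^q+1$, and $|s'(\zeta_j)|\ge q/4$. Since $\ell_j(z)=s(z)/((z-\zeta_j)s'(\zeta_j))$, we get

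$$\tfrac12\le|s(\xi_m)|\le\tfrac12q^2,\qquad|\ell_j(\xi_m)|\le q^2,\qquad L(\xi_m)\le q^3.\tag{7}$$

The values at the $\xi_m$ of polynomials $b$ of degree at most $k-1$ form the hyperplane $\sum_m\xi_mb(\xi_m)=0$.

*Step 2: the values of $w$.* Let $c_l=\cos(\pi l/k)$. Round $\delta c_l$ to a nearest multiple $\varphi_l$ of $2\pi/N$, keeping $\varphi_{k-l}=-\varphi_l$. Put $\omega_l=e^{\mathrm i\varphi_l}$, and note that $|\varphi_l|\le2\delta$.

The $c_l$ are at least $2/k^2$ apart. Rounding therefore changes each difference by a relative amount at most $1/(4k)$, and so does passing from arcs to chords. Hence

$$\frac12\le\prod_{l'\ne l}\frac{|\omega_l-\omega_{l'}|}{\delta|c_l-c_{l'}|}\le2 .$$

For these Chebyshev points, the products $\prod_{l'\ne l}|c_l-c_{l'}|$ agree within a factor of two [15, Section 5]. Let $\beta_l$ be proportional to $\prod_{l'\ne l}(\omega_l-\omega_{l'})^{-1}$, with $\max_l|\beta_l|=1$. Then

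$$\tfrac18\le|\beta_l|\le1.\tag{8}$$

The values at the $\omega_l$ of polynomials $a$ of degree at most $k-1$ form the hyperplane $\sum_l\beta_la(\omega_l)=0$.

*Step 3: the data.* Let $C$ be the $q\times q$ matrix with $C_{m,m}=1$, $C_{m,m-1}=-1$ and all other entries zero. Let $\mathcal C$ be its support. The multiples of $C$ are the only matrices supported on $\mathcal C$ whose row and column sums vanish. By Steps 1 and 2, there is a unique polynomial $g$, of degree at most $k-1$ in each variable, with

$$\xi_m\,g(\xi_m,\omega_l)\,\beta_l=C_{m,l}/(4q^2).$$

Every polynomial of these degrees that vanishes on the grid outside $\mathcal C$ is a multiple of $g$.

Complex conjugation acts on the grid by $(m,l)\mapsto(-m,-1-l)$, which preserves $\mathcal C$. Conjugating the coefficients of $g$ therefore gives a unimodular multiple of $g$. After multiplying $g$ by a unimodular constant, we may assume that it is real.

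Let $f^\star=sg$. By (7) and (8), on $\mathcal C$ we have $|g|\le2/q^2$ and $1/(8q^2)\le|f^\star|\le1$. The data consist of the following probes.

| Frequency | Amplitude | Target |
|---|---|---|
| $(\zeta_j,\omega_l)$, all $j,l$ | $A$ | $0$ |
| $(\xi_m,\omega_l)$, $(m,l)\notin\mathcal C$ | $B$ | $0$ |
| $(\xi_m,\omega_l)$, $(m,l)\in\mathcal C$ | $1/\lvert f^\star(\xi_m,\omega_l)\rvert$ | $f^\star(\xi_m,\omega_l)$ |

There are $n=4kq$ samples, and $E=q$. Every target is the value of $f^\star$ at its frequency. The amplitudes on $\mathcal C$ lie in $[1,8q^2]$.

*Step 4: upper bounds.* The polynomial $f^\star$ has degree at most $2k-2$ in $z$ and at most $k-1$ in $w$. So $f^\star=u_1+z^{k-1}u_2$ for two $k\times k$ filters. With all middle filters equal to 1, this gives a network with two branches and output $Y$.

Next write $g=\sum_{i=0}^{k-1}z^ig_i(w)$. Let $W^\star$ be the network whose $i$-th branch has first filter $s(z)g_i(w)$, middle filters 1, and last filter $z^i$. It has $k$ branches and output $Y$. Its first layer vanishes at the probes of amplitude $A$. At the other probes, Parseval's identity gives

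$$|U(\xi_m,\omega_l)|^2=|s(\xi_m)|^2\cdot\frac1q\sum_{m'}|g(\xi_{m'},\omega_l)|^2\le1 .$$

Thus $\|W_1^\star X\|_{\mathcal S_H}\le\|U\|_X\le qB$. Each later layer has Schatten-$H$ norm at most $N^{2/H}\sqrt k$. After balancing, $\gamma r(W^\star)\le\gamma\nu q^HB=\epsilon$. This proves $P_I\le\epsilon E$ for $I\ge k$.

Now let $I\ge2$, and fix $\Lambda$ in (2). Multiplying every layer by $t>0$ multiplies both $r$ and $Z$ by $t^H$. So the second infimum is either $-\infty$ or 0. In the latter case $\langle\Lambda,Z(W')\rangle\le\gamma r(W')$ for all $W'$. Apply this to each single branch of $W^\star$, whose regularizer is at most $r(W^\star)$, and add the results. We obtain $\langle\Lambda,Y\rangle\le k\epsilon$. The network with two branches shows that the first infimum is at most $\langle\Lambda,Y\rangle$. Hence $D_I\le\epsilon E$.

*Step 5: the lower bound.* Let $I\le k-1$. It suffices to consider networks $W$ with objective value at most $E=q$. Then $r(W)\le q/\gamma$. Since $\sqrt n\le2q$, inequality (4) gives $\|U\|_X\|V\|_\infty\le K$. Put $G_{m,l}=V(\xi_m,1)^Ta(\omega_l)$. By (6) and the choice of $A$ and $\delta$,

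$$|f(\xi_m,\omega_l)-s(\xi_m)G_{m,l}|\le1/B\qquad\text{for all }m,l.\tag{9}$$

The matrix $T$ with entries $T_{m,l}=\xi_mG_{m,l}\beta_l$ has rank at most $I$. Its row sums vanish by Step 2. Outside $\mathcal C$, the bound on the loss gives $|f|\le\sqrt{2q}/B$. By (7) and (9), the entries of $T$ outside $\mathcal C$ are therefore at most $\eta:=2q/B$ in modulus.

Let $t_m=T_{m,m}$, and write $T=\operatorname{diag}(t)\,C+R$. The diagonal of $R$ is zero. Its entries outside $\mathcal C$ are those of $T$, and the vanishing row sums give $|R_{m,m-1}|\le q\eta$. Every row and column of $R$ thus has $\ell_1$ norm at most $2q\eta$, so $\|R\|\le2q\eta$.

Take any set $S$ of $I+1\le k$ rows. The Gram matrix of these rows of $C$ is, after relabeling, a principal submatrix of the $k\times k$ tridiagonal matrix with entries $-1,2,-1$. Its least eigenvalue is at least $4\sin^2(\pi/(2q))\ge4/q^2$. Since $\operatorname{rank}T\le I$, some unit vector $x$ supported on $S$ has $x^TT=0$. Therefore

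$$\frac2q\min_{m\in S}|t_m|\le|x^T\operatorname{diag}(t)\,C|=|x^TR|\le2q\eta .$$

So at least $q-I$ rows have $|t_m|\le q^2\eta$.

If $H=2$, then $V(z,1)$ has degree at most $k-1$, and the column sums of $T$ also vanish by Step 1. This gives $|t_l-t_{l+1}|\le2q\eta$ for every $l$. Hence all $q$ rows have $|t_m|\le3q^2\eta$.

Finally, consider any row with $|t_m|\le3q^2\eta$. Both of its entries in $\mathcal C$ satisfy $|T_{m,l}|\le4q^2\eta$. By (7), (8) and (9), $|f|\le33q^5/B$ at the two corresponding probes. There we have

$$\rho|f|\le264q^7/B\le\epsilon/2\qquad\text{and}\qquad\rho|\tau|=1 .$$

The row thus contributes at least $(1-\epsilon/2)^2\ge1-\epsilon$ to the loss. Summing over such rows gives $P_I\ge(1-\epsilon)(q-I)$ for every $H$, and $P_I\ge(1-\epsilon)q$ for $H=2$. ∎

## B Proof of Theorem 2: Strong Duality with $2k$ Branches

**Technique (c): Spectral Factorization.** We use the matrix Fejér–Riesz theorem.

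**Lemma 5** (see [9]). *Let $Q$ be an $m\times m$ trigonometric matrix polynomial of degree at most $d$ that is positive definite on $\mathbb T$. There is a unique $m\times m$ matrix polynomial $F$ of degree at most $d$ such that $Q=F^*F$ on $\mathbb T$, $F$ is invertible in the open unit disc, and $F(0)$ is positive definite.*

If $Q$ has real coefficients, then so does $F$, by uniqueness. If such a $Q$ is only positive semidefinite, apply the lemma to $Q+t\,\mathrm{Id}$ and let $t\to0$ along a subsequence. The coefficients stay bounded, so we still obtain a real factor of degree at most $d$.

**Lemma 6.** *For every two-layer network there is one with $2k$ branches that has the same output and the same regularizer.*

*Proof.* Let $\mu(w)=(1,w,\dots,w^{k-1})^T$. Write $U=U_0(z)\mu(w)$ and $V=V_0(z)\mu(w)$, where $U_0$ and $V_0$ are real matrix polynomials with $k$ columns. Set

$$M(z)=\big[\,U_0(z),\ z^{k-1}V_0(1/z)\,\big].$$

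On $\mathbb T$, the $2k\times2k$ matrix $M^*M$ determines the output and the regularizer:

- Its lower left block is $z^{1-k}V_0^TU_0$, which determines $f=\mu^TV_0^TU_0\,\mu$.
- Its upper left block determines $|U|^2$, hence $W_1^TW_1$ and $\|W_1X\|_F$.
- The mean trace of its lower right block is $\|W_2\|_F^2/N^2$.

Factor $M^*M=F^*F$, with $F$ real, of size $2k\times2k$ and of degree at most $k-1$. Replacing $M$ by $F$ gives the required network. ∎

Let $I\ge2k$. Let $\mathcal Z$ be the set of outputs, and let $\Phi(Z)=\inf\{r(W):Z(W)=Z\}$. Placing two networks in parallel adds their outputs and their regularizers. By Lemma 6 and homogeneity, $\mathcal Z$ is a linear space and $\Phi$ is a seminorm on it. So (1) minimizes the sum of two finite convex functions on $\mathcal Z$, and (2) is its Fenchel dual. Fenchel's duality theorem gives $P_I=D_I$. ∎

## C Proof of Theorem 3: Hardness

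**Technique (d): Graph Patterns.** The 2-to-2 games theorem [12] and the reduction of [11] give the following statement.

**Lemma 7** ([11, 12]). *For every $\eta>0$, it is NP-hard to distinguish two cases for a graph on $p$ vertices: (Yes) four disjoint independent sets cover at least $(1-\eta)p$ vertices; (No) every independent set has fewer than $\eta p$ vertices.*

We may assume that $\epsilon$ is rational. We fix $\eta\le\epsilon/2$ below, depending only on $I$ and $\epsilon$. We may also assume that no vertex is isolated: apply Lemma 7 with $\eta/2$, take enough disjoint copies of the graph, and add one vertex adjacent to all others.

*The data.* Let the vertex set be $[p]$. Put $d=2p+1$, $k=d+1$ and $s(z)=z^d+1$, with roots $\zeta_j$. Let $\xi_m=e^{2\pi\mathrm im/d}$, so that $s(\xi_m)=2$. The roots of $s$ are equally spaced, so Parseval's identity gives $L=1$ on $\mathbb T$. Let $\omega_l=e^{2\pi\mathrm il/N}$ for $l\in[p+1]$. Their angles are at most $\pi k/N$.

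Set $B=32p/\epsilon$. Choose integers $A\ge B\sqrt p$ and $N$, both polynomial in $p$, with $2d$ dividing $N$ and

$$\frac{4Bk}{\epsilon}\Big(\frac{2\pi k^2}{N}+\frac1A\Big)\le\frac{\epsilon}{32}.\tag{10}$$

The probes are as follows.

| Frequency | Amplitude | Target |
|---|---|---|
| $(\zeta_j,\omega_l)$, all $j$ and $l\in[p+1]$ | $A$ | $0$ |
| $(\xi_m,\omega_l)$, for each ordered adjacent pair $(m,l)$ | $B/\sqrt{\deg l}$ | $0$ |
| $(\xi_m,\omega_m)$, $m\in[p]$ | $1$ | $1$ |
| $(1,\omega_{p+1})$ | $1$ | $0$ |

All amplitudes are at least 1, and $E=p/2$. Let $\gamma=\epsilon E/(4NB)$. Write $\|V\|_2$ for the Euclidean norm of all coefficients of $V$. Then $\|W_2\|_F=N\|V\|_2$ and $\|V\|_\infty\le k\|V\|_2$.

*The Yes case.* Let $S_1,\dots,S_4$ be the independent sets. Put $h(w)=(1+w+\dots+w^{k-1})/k$. By (10), $|h(\omega_l)|\ge1/2$. Interpolation on sets closed under conjugation gives real polynomials $a_i$ of degree at most $k-1$ and $b_i$ of degree at most $d-1$ with

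$$a_i(\omega_l)=\frac{\mathbf 1[l\in S_i]}{2h(\omega_l)}\quad(l\in[p+1]),\qquad b_i(\xi_m)=\mathbf 1[m\in S_i]\quad(m\in[p]),\qquad b_i(1)=0 .$$

Use the four branches $u_i=s(z)a_i(w)$, $v_i=b_i(z)h(w)$. Then $f(\xi_m,\omega_l)=\sum_i\mathbf 1[m,l\in S_i]$. Only the uncovered vertices contribute to the loss, which is at most $\eta E$. Moreover,

$$\|U\|_X^2\le4p(1+B^2)\le8pB^2,\qquad\|V\|_2^2\le\frac{2p}{dk}\le\frac1k .$$

After balancing, $r(W)\le2NB$. Hence $P_I\le\eta E+\epsilon E/2\le\epsilon E$.

*The No case.* Suppose that some network has objective value less than $(1-\epsilon)E$. By (3), $\|U\|_X\|V\|_2\le4B/\epsilon$. Rescale $U$ and $V$ by reciprocal factors so that $\|V\|_2=k^{-1/2}$. This leaves $f$ unchanged and gives $\|U\|_X\le4B\sqrt k/\epsilon$.

With $a$ as in Lemma 4, put $x_l=a(\omega_l)$ and $y_m=2V(\xi_m,1)$. By (6) and (10),

$$|f(\xi_m,\omega_l)-y_m^Tx_l|\le\epsilon/32\qquad\text{if $m=l$ or $m$ is adjacent to $l$.}$$

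On an edge, the bound on the loss gives $|f|\le p/B=\epsilon/32$. Therefore

$$|y_m^Tx_l|\le\epsilon/16\qquad\text{whenever $m$ is adjacent to $l$.}\tag{11}$$

We next bound these vectors on average. The coefficients of $V(z,1)$ have norm at most 1, and reducing modulo $z^d-1$ at most doubles their squared norm. By Parseval's identity, $\sum_m|y_m|^2\le8d\le24p$. For each $l\in[p]$, the squared amplitudes of the edge probes at $\omega_l$ sum to $B^2$. So (5) and the triangle inequality give

$$2B\Big(\sum_{l\in[p]}|x_l|^2\Big)^{1/2}\le\Big(1+\frac{B\sqrt p}{A}\Big)\|U\|_X\le2\|U\|_X .$$

Hence $\sum_l|x_l|^2\le16k/\epsilon^2\le64p/\epsilon^2$.

At least $\epsilon p/2$ vertices have $|f(\xi_m,\omega_m)|\ge\epsilon/4$. Otherwise the loss would be at least $(1-\epsilon/2)(1-\epsilon/4)^2E\ge(1-\epsilon)E$. These vertices satisfy $|y_m^Tx_m|>\epsilon/8$. By Markov's inequality, at least $\epsilon p/4$ of them also satisfy $|x_m|^2+|y_m|^2\le R_0^2$, where $R_0^2=400/\epsilon^3$. Call such vertices good.

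Partition the ball of radius $R_0$ in $\mathbb C^I$ into $J=J(I,\epsilon)$ cells of diameter at most $\epsilon/(16R_0)$. If $m$ and $l$ are good and $x_m,x_l$ lie in one cell, then

$$|y_m^Tx_l|\ge|y_m^Tx_m|-|y_m|\,|x_l-x_m|>\epsilon/16 .$$

By (11), $m$ and $l$ are not adjacent. Some cell therefore gives an independent set of size at least $\epsilon p/(4J)$. With $\eta=\epsilon/(4J)$, this contradicts the No case. Thus $P_I\ge(1-\epsilon)E$.

*Rational data.* The probes and their conjugates contain $k$ distinct values of $w$, each paired with at least $k$ distinct values of $z$. All of these are $N$-th roots of unity. Lagrange interpolation thus gives $\|W_1\|\le N^{O(k)}\|W_1X\|_F$ for every network.

Round $X$ and $Y$ to $t$ binary places. This changes $W_1X$ by at most $2^{-t}N^{O(k)}\|W_1X\|_F$ in Frobenius norm. It changes both the output and the regularizer by at most $2^{-t}N^{O(k)}r(W)$. Before and after rounding, any network that does at least as well as the zero network has $r(W)=O(E/\gamma)$, which is polynomial in $p$. So a value of $t$ polynomial in $p$ makes the changes in $P_I$ and $E$ exponentially small. Running the construction with $\epsilon/2$ in place of $\epsilon$ completes the reduction. ∎
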